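\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\EE}{\mathbb E}
\newcommand{\DW}{D_{\rm WKL}}
\newcommand{\Dbar}{\overline D_{\rm WKL}}
\newcommand{\Dall}{D_{\rm all}}
\newcommand{\Rs}{R_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{{\rm HS}}

\title{The Wasserstein KL Divergence of Arbitrary Gaussian Measures\\ on a Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Wasserstein Kullback--Leibler (WKL) divergence between any two Gaussian measures on a separable Hilbert space. Datar and Ay obtained a closed formula for nondegenerate Gaussian measures on $\Rn$ and showed that it has no continuous extension to all covariances. We prove that its exact lower-semicontinuous envelope is given by the same formula, evaluated at the least nonnegative self-adjoint solution of a Riccati equation, and is infinite when there is no solution. No assumption on dimension, rank or boundedness is needed, and the envelope is identified on all pairs of measures with finite second moments. It separates measures and dominates $\frac14W_2^2$, with a sharp constant. In $\Rn$ we find all limit values at every singular Gaussian pair. Finally, we show that the formula can fail if nonquadratic potentials are admitted. This disproves a uniqueness conjecture of Stein, Datar and Ay in every dimension.
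\end{abstract}

\section{Introduction}\label{sec:intro}
The Kullback--Leibler (KL) divergence is infinite between mutually singular measures, however close they are in the sample space. For Gaussian measures this happens whenever the supports differ, and in infinite dimension it already happens when a covariance is rescaled. A divergence that reflects the geometry of the sample space is therefore most needed for singular covariances and in infinite dimension. This article computes such a divergence in both situations.

The canonical divergence of Ay and Amari \cite{AA} is the energy $\int_0^1t\lVert\dot\gamma(t)\rVert^2dt$ of a geodesic $\gamma$ from $\mu$ to $\nu$. For the Otto metric \cite{Otto} and Ay's $e_1$-connection \cite{Ay}, the geodesics are the images of $\mu$ under the gradient flow of a time-independent potential, and the result is called the WKL divergence. Datar and Ay \cite{DA0}, \cite[Theorem~7]{DA} evaluated it for nondegenerate Gaussian measures $\mu=\mathcal N(m_0,\Sigma_0)$ and $\nu=\mathcal N(m_1,\Sigma_1)$ on $\Rn$, which are joined by a unique quadratic potential. With $d=m_1-m_0$, their formula reads
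\begin{equation}\label{eq:DA}
\DW(\mu\Vert\nu)=\frac14\Tr\bigl(\Sigma_0h(R)\bigr)+\frac14\langle d,\kappa(R)d\rangle,
\end{equation}
where $R$ is the positive-definite solution of $R\Sigma_0R=\Sigma_1$ and
\[
h(r)=2r^2\log r-r^2+1,\qquad \kappa(r)=\frac{h(r)}{(r-1)^2},\qquad h(0)=\kappa(0)=1,\quad\kappa(1)=2.
\]

Two extensions of \eqref{eq:DA} are known. Datar and Ay \cite[Theorem~9]{DA} treat the case in which exactly one covariance is singular, and they show that there is no continuous extension to all pairs. When both covariances are singular they choose the value $\frac14\lVert d\rVert^2$. They prove that this is the true lower limit at pairs of Dirac measures, and they note that the choice does not separate measures. Stein, Datar and Ay \cite[Theorem~4.10]{SDA} extend \eqref{eq:DA} to nondegenerate elliptic distributions on $\Rn$ with a common generator.

Our main result, Theorem~\ref{thm:main}, removes the assumptions of nondegeneracy, finite dimension and ellipticity together. It gives the exact lower limit of $\DW$ at every pair of measures with finite second moments on a separable Hilbert space. The difficulty is that $R$ does not depend continuously on the covariances: in the limit, $R\Sigma_0R=\Sigma_1$ may have no nonnegative solution, many solutions, or only unbounded ones. We show that $\kappa$ is operator monotone and use this to write the lower limit for Gaussian pairs as a supremum of explicit continuous functions. The supremum selects the \emph{least} solution. The resulting divergence separates measures, satisfies a sharp transport inequality, and is convex in the source parameters. In $\Rn$ it also determines the complete boundary behavior of \eqref{eq:DA}.

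The restriction to quadratic potentials, in contrast, cannot be removed. In \cite{SDA} the divergence is defined as an infimum over all $e_1$-geodesics with the given endpoints, and \eqref{eq:DA} is derived under the conjecture, stated there in Section~4.1, that the quadratic geodesic is the only one. Theorem~\ref{thm:nonquadratic} disproves the conjecture, and shows that the infimum is strictly smaller than \eqref{eq:DA} whenever the optimal transport map has no fixed point. For univariate translates with small variance $\sigma^2$, the infimum is asymptotic to $d^2/\log(d^2/\sigma^2)$, whereas \eqref{eq:DA} gives $d^2/2$.

Several ingredients come from other areas. For positive-definite matrices of unit trace, $\Tr(\Sigma_0h(R))$ is Nagaoka's $e$-divergence for the symmetric logarithmic derivative metric; see \cite[Theorem~1]{Hay}. Optimal transport between degenerate Gaussian measures on a Hilbert space is described by Yun and Zemel \cite{YZ}, and the finite-dimensional solvability condition in Lemma~\ref{lem:least} is their Schur-complement condition. Our least solution is a Krein--von Neumann extension in the sense of \cite{AN}; we give a direct construction. De Nitti and Fern\'andez-Real \cite[Remark~1.1]{DF} point out that an autonomous field on the line is not determined by its time-one map. Theorem~\ref{thm:nonquadratic} uses this freedom and computes its effect on the energy.

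Section~\ref{sec:setting} introduces quadratic connectors and constructs the least solution. Section~\ref{sec:main} proves the closed formula and its consequences. Section~\ref{sec:nonquadratic} treats nonquadratic potentials, with the low-noise estimate deferred to Appendix~\ref{app}.

\section{Quadratic Connectors and Transport Operators}\label{sec:setting}
This section defines the functional to be computed and the operator in terms of which it will be expressed.

\medskip
\noindent\textbf{Notation and conventions.}
Let $H$ be a real separable Hilbert space, of finite or infinite dimension. The space $\mathcal P_2(H)$ of probability measures with finite second moment carries the $2$-Wasserstein distance $W_2$. For $\mu,\nu\in\mathcal P_2(H)$, the means are $m_0,m_1$ and the covariances are $\Sigma_0,\Sigma_1$. We put
\[
d=m_1-m_0,\qquad S_j=\Sigma_j^{1/2},\qquad \xi=X-m_0\quad\text{with }X\sim\mu .
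\]
Convergence in $W_2$ implies convergence of means, and of covariances in trace norm, because $\lVert x\otimes x-y\otimes y\rVert_1\le\lVert x-y\rVert(\lVert x\rVert+\lVert y\rVert)$. The Hilbert--Schmidt norm is $\lVert\cdot\rVert_\HS$, and $T_\#\mu$ is a pushforward.

Self-adjoint operators are densely defined and may be unbounded. Let $R\succeq0$ be self-adjoint with spectral resolution $E_R$, and let $g$ be bounded below. Then $\langle y,g(R)y\rangle$ and $\Tr(\Sigma g(R))$ denote the integrals of $g$ against the finite measures $\lVert E_R(\cdot)y\rVert^2$ and $\Tr(\Sigma E_R(\cdot))$. They may equal $+\infty$. We use freely that, for continuous $g$, the map $C\mapsto g(C)$ is continuous on bounded sets of self-adjoint operators, both in norm and in the strong topology.

\subsection{Regular Pairs and Their Energy}
Call $(\mu,\nu)$ \emph{regular} if both measures are carried by a finite-dimensional subspace $V$, their covariances are positive definite on $V$, and $\nu=(\varphi_1)_\#\mu$ for the flow $\varphi_t$ of a field $\nabla f(x)=Ax+b$ on $V$ with $A$ symmetric. This flow satisfies
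\[
\varphi_t(x)-x=K_t(Ax+b),\qquad K_t=\int_0^te^{sA}\,ds .
\]
Since $K_1$ is invertible, each affine map of $V$ with symmetric positive-definite linear part equals $\varphi_1$ for exactly one $(A,b)$. For a regular pair, $\varphi_1(x)=m_1+R(x-m_0)$, where $R=e^A$ is the unique nonnegative solution of $R\Sigma_0R=\Sigma_1$ on $V$; compare \cite[Lemma~1]{DA}. The Gaussian pairs of \cite{DA} and the elliptic pairs of \cite{SDA} are regular.

Put $p_t(r)=(r^t-1)/(r-1)$, with $p_t(1)=t$. Then $\varphi_t(X)=X+p_t(R)Z$, where $Z=d+(R-I)\xi$. One integration by parts gives
\begin{equation}\label{eq:scalar}
\int_0^1t\,\dot p_t(r)^2\,dt=\frac{\log^2r}{(r-1)^2}\int_0^1t\,r^{2t}\,dt=\frac{\kappa(r)}4\qquad(r>0),
\end{equation}
with the case $r=1$ understood by continuity. The energy of a regular pair is therefore
\begin{equation}\label{eq:regular}
\DW(\mu\Vert\nu):=\int_0^1t\,\EE\lVert\nabla f(\varphi_t(X))\rVert^2dt=\frac14\,\EE\langle Z,\kappa(R)Z\rangle .
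\end{equation}
As $\xi$ is centered, this is \eqref{eq:DA}.

For arbitrary $\mu,\nu\in\mathcal P_2(H)$, define
\begin{equation}\label{eq:envelope}
\Dbar(\mu\Vert\nu):=\inf\Bigl\{\liminf_{k\to\infty}\DW(\mu_k\Vert\nu_k):\ (\mu_k,\nu_k)\text{ regular},\ \mu_k\to\mu,\ \nu_k\to\nu\text{ in }W_2\Bigr\},
\end{equation}
with $\inf\emptyset=+\infty$. This is the largest lower-semicontinuous function that does not exceed $\DW$ on regular pairs.

\subsection{The Least Transport Operator}
A \emph{transport operator} for $(\Sigma_0,\Sigma_1)$ is a self-adjoint operator $R\succeq0$ such that
\[
\ran S_0\subset\dom R\qquad\text{and}\qquad (RS_0)(RS_0)^*=\Sigma_1 .
\]
Here $RS_0$ is bounded by the closed graph theorem. For bounded $R$ the condition is $R\Sigma_0R=\Sigma_1$. In particular, the matrix of a regular pair, extended by zero on $V^\perp$, is a transport operator.

For a transport operator and a Borel set $B$ we have $\Tr(\Sigma_1E_R(B))=\lVert E_R(B)RS_0\rVert_\HS^2$. Thus
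\begin{equation}\label{eq:change}
\Tr\bigl(\Sigma_1E_R(dr)\bigr)=r^2\Tr\bigl(\Sigma_0E_R(dr)\bigr).
\end{equation}
Since $\Tr(\Sigma_0E_R(\cdot))=\EE\lVert E_R(\cdot)\xi\rVert^2$, it follows that $\xi\in\dom R$ almost surely. It also follows that the truncations $R^{(k)}=\min(R,k)$ satisfy $R^{(k)}\xi\to R\xi$ in $L^2$ and $R^{(k)}S_0\to RS_0$ in Hilbert--Schmidt norm. Hence $R\xi$ is centered with covariance $\Sigma_1$, it is Gaussian if $\xi$ is, and
\begin{equation}\label{eq:L2}
\EE\lVert(R-C)\xi\rVert^2=\lVert(R-C)S_0\rVert_\HS^2\qquad\text{for every bounded }C.
\end{equation}
With $Z=d+(R-I)\xi$, the \emph{energy} of $R$ is
\begin{equation}\label{eq:energy}
\mathcal E(R):=\frac14\Tr\bigl(\Sigma_0h(R)\bigr)+\frac14\langle d,\kappa(R)d\rangle=\frac14\,\EE\langle Z,\kappa(R)Z\rangle\in[0,\infty].
\end{equation}

For any two covariances and $\eps>0$, set
\begin{equation}\label{eq:Reps}
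N=(S_1\Sigma_0S_1)^{1/2},\qquad R_\eps=S_1(N+\eps I)^{-1}S_1,\qquad \rho_\eps=\eps\lVert S_1(N+\eps I)^{-1}\rVert_\HS .
\end{equation}
For fixed $\eps$, the operator $R_\eps$ depends norm-continuously on $(\mu,\nu)$, and $\rho_\eps^2=\eps^2\Tr(\Sigma_1(N+\eps I)^{-2})$ is continuous as well. As $\eps\downarrow0$ the operators $R_\eps$ increase. Completing the square shows that their limit form is
\begin{equation}\label{eq:q}
q(y):=\sup_{\eps>0}\langle y,R_\eps y\rangle=\sup_{z\in H}\bigl\{2\langle y,S_1z\rangle-\langle z,Nz\rangle\bigr\}.
\end{equation}
Let $\mathcal D=\{y:q(y)<\infty\}$, and let $\Pi$ be the orthogonal projection onto $\overline{\mathcal D}$. We apply, after complexification, the monotone convergence theorem for forms \cite[Theorems~3.1 and~4.1]{Simon}. It states that such an increasing limit $q$ is a closed form on $\mathcal D$, and that the self-adjoint operator $\Rs\succeq0$ representing $q$ in the space $\overline{\mathcal D}$ satisfies
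\begin{equation}\label{eq:resolvent}
(R_\eps+I)^{-1}\longrightarrow(\Rs+I)^{-1}\Pi\qquad\text{strongly as }\eps\downarrow0 .
\end{equation}

\begin{lemma}[Least transport operator]\label{lem:least}
For any two covariances, the following statements hold.
\begin{enumerate}
\item Every transport operator $R$ satisfies $q(y)\le\lVert R^{1/2}y\rVert^2$ for $y\in\dom R^{1/2}$, and $\lVert(R-R_\eps)S_0\rVert_\HS\le\rho_\eps$.
\item A transport operator exists if and only if $\mathcal D$ is dense. In that case $\Rs$ is one, $\rho_\eps\to0$ as $\eps\downarrow0$, and $R\xi=\Rs\xi$ almost surely for every transport operator $R$.
\item If $\dim H<\infty$, then $\mathcal D=(\ker\Sigma_0\cap\ran\Sigma_1)^\perp$. If this is all of $H$, then $\Rs=S_1N^\dagger S_1$, where $N^\dagger$ is the Moore--Penrose inverse.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $G=RS_0$. Since $GG^*=S_1^2$, the polar decomposition of $G^*$ is $G^*=WS_1$, where $W^*W$ projects onto $\overline{\ran S_1}$. Thus $G=S_1W^*$ and $GW=S_1$. The operator $S_0G=S_0RS_0$ is symmetric and nonnegative, so $S_0G=G^*S_0$. Consequently
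\[
C:=S_1S_0W=W^*(S_0G)W\succeq0,\qquad S_0S_1=S_0GW=G^*S_0W=WC .
\]
Since $\ran C\subset\ran S_1$, we get $N^2=CW^*WC=C^2$, and hence $C=N$.

For $z\in H$, the vector $u=S_0Wz$ lies in $\dom R$, with $Ru=S_1z$ and $\langle u,Ru\rangle=\langle z,Nz\rangle$. Therefore
\[
2\langle y,S_1z\rangle-\langle z,Nz\rangle=2\langle R^{1/2}y,R^{1/2}u\rangle-\lVert R^{1/2}u\rVert^2\le\lVert R^{1/2}y\rVert^2,
\]
which is the first inequality. The second follows from $S_1S_0=NW^*$, because
\[
(R-R_\eps)S_0=S_1W^*-S_1(N+\eps I)^{-1}NW^*=\eps S_1(N+\eps I)^{-1}W^* .
\]

(2) If a transport operator exists, then $\mathcal D$ is dense by (1). Conversely, suppose that $\mathcal D$ is dense. For $z\in\ker N$, inserting the multiples of $z$ in \eqref{eq:q} shows that $S_1z\perp\mathcal D$. Hence $\ker N\subset\ker S_1$. Since $\eps(N+\eps I)^{-1}$ converges strongly to the projection onto $\ker N$ and $S_1$ is Hilbert--Schmidt, $\rho_\eps\to0$.

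Take the polar decomposition $S_0S_1=UN$, in which $U^*U$ projects onto $(\ker N)^\perp$. Then $S_1U^*U=S_1$, and for every $x\in H$,
\[
R_\eps S_0x=S_1(N+\eps I)^{-1}NU^*x\longrightarrow S_1U^*x .
\]
Thus $S_0x\in\mathcal D$, and the bilinear form of $q$ satisfies $q(y,S_0x)=\langle y,S_1U^*x\rangle$ for all $y\in\mathcal D$. This means that $S_0x\in\dom\Rs$ and $\Rs S_0=S_1U^*$. Hence $(\Rs S_0)(\Rs S_0)^*=S_1U^*US_1=\Sigma_1$. Finally, by (1) and \eqref{eq:L2}, both $R\xi$ and $\Rs\xi$ are the $L^2$ limit of $R_\eps\xi$.

(3) In finite dimension, $q(y)<\infty$ if and only if $S_1y\perp\ker N$, and then $q(y)=\langle S_1y,N^\dagger S_1y\rangle$. Since $\ker N=\ker(S_0S_1)$, we have $S_1(\ker N)=\ker\Sigma_0\cap\ran\Sigma_1$.
\end{proof}

\section{The Wasserstein KL Divergence for Arbitrary Covariances}\label{sec:main}
We now evaluate \eqref{eq:envelope} in terms of $\Rs$, and then examine the resulting divergence.

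\subsection{Operator Monotonicity and Closed Formula}
The order in Lemma~\ref{lem:least} is useful because of the following property of $\kappa$.

\begin{lemma}\label{lem:monotone}
For $r\ge0$ and $\delta>0$,
\begin{equation}\label{eq:loewner}
\kappa(r)=1+\int_0^\infty\frac{\lambda r}{\lambda+r}\,\frac{2\,d\lambda}{(1+\lambda)^2},\qquad
\log(r+\delta)=\log\delta+\int_\delta^\infty\frac{\lambda r}{\lambda+r}\,\frac{d\lambda}{\lambda^2}.
\end{equation}
In particular, both functions are operator monotone on $[0,\infty)$, and $\kappa\ge1$.
\end{lemma}

\begin{proof}
For $r\notin\{0,1\}$,
\[
\frac{\lambda}{(\lambda+r)(1+\lambda)^2}=\frac r{(r-1)^2}\Bigl(\frac1{1+\lambda}-\frac1{\lambda+r}\Bigr)-\frac1{(r-1)(1+\lambda)^2}.
\]
The integral of this expression is $r\log r/(r-1)^2-1/(r-1)$. Multiplying by $2r$ and adding $1$ gives $\kappa(r)$. The cases $r=0,1$ follow by continuity. In the second identity the integrand is $1/\lambda-1/(\lambda+r)$. Finally, $\lambda r/(\lambda+r)=\lambda-\lambda^2/(\lambda+r)$ is operator monotone because inversion reverses the order of positive operators.
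\end{proof}

Call $(\mu,\nu)$ \emph{admissible} if $\mathcal D$ is dense and $\nu=T_\#\mu$ for the map $T(x)=m_1+\Rs(x-m_0)$, which is defined $\mu$-almost everywhere.

\begin{theorem}\label{thm:main}
Let $H$ be a real separable Hilbert space and let $\mu,\nu\in\mathcal P_2(H)$. Then
\begin{equation}\label{eq:main}
\Dbar(\mu\Vert\nu)=
\begin{cases}
\dfrac14\Tr\bigl(\Sigma_0h(\Rs)\bigr)+\dfrac14\langle d,\kappa(\Rs)d\rangle,&(\mu,\nu)\text{ admissible},\\[7pt]
+\infty,&\text{otherwise}.
\end{cases}
\end{equation}
For admissible pairs this is the minimum of $\mathcal E(R)$ over all transport operators, and for regular pairs it equals $\DW(\mu\Vert\nu)$. If $\mu$ and $\nu$ are Gaussian, the following also hold.
\begin{enumerate}
\item The pair is admissible if and only if $\mathcal D$ is dense. The infimum in \eqref{eq:envelope} is attained by a sequence of Gaussian pairs.
\item If $H=\Rn$, that sequence can be chosen nondegenerate on $\Rn$. The value is finite if and only if $\ker\Sigma_0\cap\ran\Sigma_1=\{0\}$, and then
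\[
\Rs=\Sigma_1^{1/2}\Bigl[\bigl(\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2}\bigr)^{1/2}\Bigr]^\dagger\Sigma_1^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textit{Step 1: continuous minorants.}
For $\delta>0$ and a self-adjoint operator $C\succeq0$, define
\begin{equation}\label{eq:F}
4F_\delta(C)=\Tr(\Sigma_0-\Sigma_1)-\delta\Tr(\Sigma_0+\Sigma_1)+2\Tr\bigl(\Sigma_1\log(C+\delta I)\bigr)+\langle d,\kappa(C)d\rangle .
\end{equation}
For $r\ge0$ we have
\[
0\le\bigl[1-r^2+2r^2\log(r+\delta)\bigr]-h(r)\le2\delta r\le\delta(1+r^2).
\]
Integrate against $\Tr(\Sigma_0E_R(dr))$ and use \eqref{eq:change}. For every transport operator $R$ this gives
\begin{equation}\label{eq:sandwich}
\mathcal E(R)-\frac\delta4\Tr(\Sigma_0+\Sigma_1)\le F_\delta(R)\le\mathcal E(R).
\end{equation}
For a regular pair with matrix $R$, Lemma~\ref{lem:least} gives $R_\eps\preceq R$. By Lemma~\ref{lem:monotone} and \eqref{eq:sandwich},
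\[
F_\delta(R_\eps)\le F_\delta(R)\le\mathcal E(R)=\DW(\mu\Vert\nu).
\]
For fixed $\eps$ and $\delta$, the left side is a continuous function of $(\mu,\nu)\in\mathcal P_2(H)^2$. Hence
\begin{equation}\label{eq:minorant}
\Dbar(\mu\Vert\nu)\ge\sup_{\eps,\delta>0}F_\delta(R_\eps)\qquad\text{for all }\mu,\nu\in\mathcal P_2(H).
\end{equation}

\medskip
\noindent\textit{Step 2: removal of the regularization.}
Let $g$ be continuous on $[0,\infty)$ with $g(r)\to+\infty$ as $r\to\infty$, and put $g_k=\min(g,k)$. The function $c\mapsto g_k(1/c-1)$ extends continuously to $[0,1]$, with value $k$ at $0$. Applying it to \eqref{eq:resolvent} yields
\[
\liminf_{\eps\downarrow0}\langle y,g(R_\eps)y\rangle\ge\langle\Pi y,g_k(\Rs)\Pi y\rangle+k\lVert y-\Pi y\rVert^2 .
\]
Let $k\to\infty$. The lower limit is at least $\langle y,g(\Rs)y\rangle$ if $y\in\overline{\mathcal D}$, and it is $+\infty$ otherwise.

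We use this for $g=\kappa$ and $y=d$, and for $g(r)=\log(1+r/\delta)\ge0$ and $y=S_1e_i$, where $(e_i)$ is an orthonormal basis. Summing the latter terms over $i$ gives the trace $\Tr(\Sigma_1\log(R_\eps+\delta I))$, up to the constant $\log\delta\cdot\Tr\Sigma_1$. If $\mathcal D$ is dense, Fatou's lemma shows that $\liminf_{\eps\downarrow0}F_\delta(R_\eps)\ge F_\delta(\Rs)$. Letting $\delta\downarrow0$ in \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:lower}
\sup_{\eps,\delta>0}F_\delta(R_\eps)\ge\mathcal E(\Rs).
\end{equation}
If $\mathcal D$ is not dense, take $v\neq0$ orthogonal to $\mathcal D$. Since $\ker S_1\subset\mathcal D$, we have $S_1v\ne0$. Some $S_1e_i$ is then not orthogonal to $v$, and so lies outside $\overline{\mathcal D}$. In this case the supremum in \eqref{eq:minorant} is $+\infty$.

\medskip
\noindent\textit{Step 3: finiteness implies admissibility.}
Let $T_\eps(x)=m_1+R_\eps(x-m_0)$. By Lemma~\ref{lem:least}(1) and \eqref{eq:L2}, every regular pair satisfies
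\[
W_2\bigl(\nu,(T_\eps)_\#\mu\bigr)\le\rho_\eps .
\]
Both sides are continuous in $(\mu,\nu)$. If $\Dbar(\mu\Vert\nu)<\infty$, then $(\mu,\nu)$ is a limit of regular pairs and satisfies the same inequality. Moreover, $\mathcal D$ is dense by Step~2. Lemma~\ref{lem:least}, applied to $\Rs$, now gives $W_2(\nu,T_\#\mu)\le2\rho_\eps\to0$. So the pair is admissible.

\medskip
\noindent\textit{Step 4: recovery sequences.}
Let $(\mu,\nu)$ be admissible and let $R$ be any transport operator. By Lemma~\ref{lem:least}(2), $Y=m_1+R\xi$ has law $\nu$. We claim that $\Dbar(\mu\Vert\nu)\le\mathcal E(R)$.

Suppose first that $R$ is bounded. Choose increasing finite-dimensional subspaces $V_k$ with dense union and orthogonal projections $P_k$, taking $V_k=H$ if $\dim H<\infty$. Let $\eta_k$ be a centered nondegenerate Gaussian vector in $V_k$, independent of $\xi$, with $\EE\lVert\eta_k\rVert^2\le1/k$. Put
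\[
\xi_k=P_k\xi+\eta_k,\qquad C_k=P_kRP_k+k^{-1}P_k,\qquad X_k=P_km_0+\xi_k,\qquad Y_k=P_km_1+C_k\xi_k .
\]
The laws $(\mu_k,\nu_k)$ of $X_k$ and $Y_k$ form a regular pair with matrix $C_k|_{V_k}$. The operators $C_k$ are uniformly bounded and converge strongly to $R$, so $\kappa(C_k)\to\kappa(R)$ strongly. By dominated convergence, $X_k\to X$ and $Y_k\to Y$ in $L^2$, and \eqref{eq:regular} gives
\[
\DW(\mu_k\Vert\nu_k)=\frac14\,\EE\bigl\langle Y_k-X_k,\kappa(C_k)(Y_k-X_k)\bigr\rangle\longrightarrow\mathcal E(R).
\]

For unbounded $R$, let $\nu^{(k)}$ be the law of $m_1+R^{(k)}\xi$. Then $\nu^{(k)}\to\nu$, and $R^{(k)}$ is a bounded transport operator for $(\mu,\nu^{(k)})$. Its energy is at most $\mathcal E(R)$, because $h$ and $\kappa$ increase on $[1,\infty)$. The bounded case and a diagonal choice prove the claim.

Together with \eqref{eq:minorant} and \eqref{eq:lower}, the claim gives
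\[
\mathcal E(\Rs)\le\sup_{\eps,\delta>0}F_\delta(R_\eps)\le\Dbar(\mu\Vert\nu)\le\mathcal E(R).
\]
This proves the minimality of $\mathcal E(\Rs)$, and the choice $R=\Rs$ completes the proof of \eqref{eq:main}.

\medskip
\noindent\textit{Step 5: special cases.}
For a regular pair, $\Rs$ vanishes on $V^\perp$ and is a nonnegative solution of $R\Sigma_0R=\Sigma_1$ on $V$. It is therefore the matrix of the pair, and $\Dbar=\DW$.

Let $\mu$ and $\nu$ be Gaussian. If $\mathcal D$ is dense, then $T_\#\mu$ is Gaussian with mean $m_1$ and covariance $\Sigma_1$, so the pair is admissible. All measures constructed in Step~4 are then Gaussian. If $\mathcal D$ is not dense, project both measures onto $V_k$ and add the noise $\eta_k$. This gives regular Gaussian pairs converging to $(\mu,\nu)$, along which $\DW\to\infty$ by \eqref{eq:main}. The last assertion follows from Lemma~\ref{lem:least}(3).
\end{proof}

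\subsection{Examples}\label{sec:examples}
The following three Gaussian cases are not covered by \eqref{eq:DA}.

\medskip
\noindent\textit{Different supports.}
Let $\Sigma_0=a\otimes a$ and $\Sigma_1=b\otimes b$ for unit vectors at an angle $\theta\in(0,\pi/2)$, and let $d=0$. Then $N=\cos\theta\,(b\otimes b)$ and $\Rs=(b\otimes b)/\cos\theta$, so
\[
\Dbar(\mu\Vert\nu)=-\tfrac12\log\cos\theta .
\]
At $\theta=\pi/2$ the value is $+\infty$. For all these angles the KL divergence is infinite and the extension chosen in \cite{DA} is zero. Inserting pseudoinverses in the expression for $R$ used in \cite{DA} would give $S_0^\dagger(S_0\Sigma_1S_0)^{1/2}S_0^\dagger=\cos\theta\,(a\otimes a)$, which is not a transport operator.

\medskip
\noindent\textit{Equal covariances.}
If $\Sigma_0=\Sigma_1=\Sigma$, then $R_\eps=\Sigma(\Sigma+\eps I)^{-1}$, and $\Rs$ is the projection $P$ onto $\overline{\ran\Sigma}$. Hence
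\begin{equation}\label{eq:equal}
\Dbar(\mu\Vert\nu)=\tfrac12\lVert Pd\rVert^2+\tfrac14\lVert d-Pd\rVert^2 .
\end{equation}
The constants $\frac12$ and $\frac14$ found in \cite{DA} correspond to $P=I$ and $P=0$.

\medskip
\noindent\textit{Unbounded transport.}
On $\ell^2$, let $d=0$ and let $\Sigma_0,\Sigma_1$ be diagonal with positive entries $a_i,b_i$. Then
\[
\Dbar(\mu\Vert\nu)=\frac14\sum_i\Bigl(a_i-b_i+b_i\log\frac{b_i}{a_i}\Bigr).
\]
For $b_i=i^{-2}$ the sum is finite when $a_i=i^{-4}$ and infinite when $a_i=e^{-i}$. Both pairs are admissible, and in both cases $\Rs$ is unbounded.

\subsection{Transport Inequalities, Geodesics, and Convexity}
For an admissible pair, put $Z=T(X)-X$ and $\omega=\EE\lVert E_{\Rs}(\cdot)Z\rVert^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:omega}
\Dbar(\mu\Vert\nu)=\frac14\int_{[0,\infty)}\kappa\,d\omega .
\end{equation}
We recall the standard fact that nonnegative linear maps are optimal. Let $C\succeq0$ be self-adjoint, and let $\zeta$ and $C\zeta$ be square integrable. Any coupling of their laws can be realized as $(\zeta',C\zeta'')$ with $\zeta',\zeta''$ distributed as $\zeta$, and the Cauchy--Schwarz inequality gives $\EE\langle\zeta',C\zeta''\rangle\le\EE\langle\zeta,C\zeta\rangle$. So $(\zeta,C\zeta)$ is an optimal coupling, and it remains so when either component is translated. In particular, $\omega$ has total mass $W_2(\mu,\nu)^2$.

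\begin{corollary}\label{cor:transport}
Let $\mu,\nu\in\mathcal P_2(H)$.
\begin{enumerate}
\item $\Dbar(\mu\Vert\nu)\ge\frac14W_2(\mu,\nu)^2$, with equality when $\nu$ is a Dirac measure. Moreover, $\Dbar(\mu\Vert\nu)=0$ if and only if $\mu=\nu$.
\item $\Dbar(\mu\Vert\nu)<\infty$ if and only if the pair is admissible and
\[
\Tr\bigl(\Sigma_1\log(I+\Rs)\bigr)+\langle d,\log(I+\Rs)d\rangle<\infty .
\]
\item If $\mu,\nu$ are Gaussian and $\Sigma_1\preceq c^2\Sigma_0$ with $c>0$, then $\Dbar(\mu\Vert\nu)\le\frac14\kappa(c)W_2(\mu,\nu)^2$, whatever the means.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequality in (1) follows from \eqref{eq:omega} and $\kappa\ge1$. For a Dirac target, $\Rs=0$ and $\kappa(0)=1$. If $\mu=\nu$, then $I$ is a transport operator of zero energy, and the pair is admissible by Lemma~\ref{lem:least}(2). Statement (2) follows from \eqref{eq:change}, since $h(r)\sim2r^2\log r$ and $\kappa(r)\sim2\log r$ as $r\to\infty$. In (3), $N^2\succeq c^{-2}\Sigma_1^2$, so $N\succeq c^{-1}\Sigma_1$ by operator monotonicity of the square root. Hence $R_\eps\preceq cI$, $\mathcal D=H$, and $\omega$ is carried by $[0,c]$.
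\end{proof}

The limiting value is still the weighted energy of a curve, provided that an initial jump is allowed.

\begin{proposition}\label{prop:curve}
Let $(\mu,\nu)$ be admissible. For $0<t\le1$, let $\gamma(t)$ be the law of $X_t=X+p_t(\Rs)Z$, so that $\gamma(1)=\nu$. With $|\dot\gamma|$ denoting the metric speed for $W_2$,
\[
\Dbar(\mu\Vert\nu)=\int_0^1t\,|\dot\gamma|(t)^2\,dt+\frac14\lim_{t\downarrow0}W_2\bigl(\mu,\gamma(t)\bigr)^2 .
\]
\end{proposition}

\begin{proof}
The centered part of $X_t$ is $\Rs^t\xi$. Hence $(X,X_t)$ and $(X_s,X_t)$ are optimal couplings for $0<s<t\le1$, and
\[
W_2(\mu,\gamma(t))^2=\int p_t^2\,d\omega,\qquad W_2(\gamma(s),\gamma(t))^2=\int(p_t-p_s)^2\,d\omega .
\]
We have $0\le p_t\le1$, $p_t(0)=1$, and $p_t(r)\to0$ as $t\downarrow0$ for $r>0$. So the first integral tends to $\omega(\{0\})$. For $t$ in a compact subset of $(0,1)$, the derivative $\dot p_t(r)=r^t\log r/(r-1)$ is bounded uniformly in $r>0$. Therefore $|\dot\gamma|(t)^2=\int_{(0,\infty)}\dot p_t^2\,d\omega$. Now apply Tonelli's theorem, \eqref{eq:scalar} and \eqref{eq:omega}.
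\end{proof}

Datar and Ay observe nonconvex sublevel sets when the target varies. The dependence on the source is convex.

\begin{proposition}\label{prop:convex}
For fixed $\Sigma_1$, the function $\Dbar(\mathcal N(m_0,\Sigma_0)\Vert\mathcal N(m_1,\Sigma_1))$ is jointly convex in $(m_0,m_1,\Sigma_0)$.
\end{proposition}

\begin{proof}
By Steps 2, 4 and 5 above, equality holds in \eqref{eq:minorant} for Gaussian pairs. It is therefore enough to treat $F_\delta(R_\eps)$. For $\lambda>0$, put $M_\lambda=N+\eps I+\Sigma_1/\lambda$. Then $\lambda R_\eps(\lambda I+R_\eps)^{-1}=S_1M_\lambda^{-1}S_1$, so
\[
\bigl\langle y,\lambda R_\eps(\lambda I+R_\eps)^{-1}y\bigr\rangle=\sup_{z\in H}\bigl\{2\langle y,S_1z\rangle-\langle z,M_\lambda z\rangle\bigr\}.
\]
The square root is operator concave, so $\langle z,M_\lambda z\rangle$ is concave in $\Sigma_0$. The supremum is thus jointly convex in $(y,\Sigma_0)$. Take $y=d$ and $y=S_1e_i$, and integrate in $\lambda$ by \eqref{eq:loewner}. This shows that the last two terms of \eqref{eq:F} are convex. The others are affine.
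\end{proof}

\subsection{All Limits at Singular Covariances}
In $\Rn$, convergence of Gaussian measures in $W_2$ is convergence of their parameters. Theorem~\ref{thm:main} therefore completes the boundary analysis of \cite[Theorem~9]{DA}.

\begin{corollary}\label{cor:cluster}
Let $\mu,\nu$ be Gaussian measures on $\Rn$. The set of limits in $[0,\infty]$ of $\DW(\mu_k\Vert\nu_k)$, over all sequences of nondegenerate Gaussian pairs converging to $(\mu,\nu)$, is
\[
\{\Dbar(\mu\Vert\nu)\}\quad\text{if }\Sigma_0\succ0,\qquad\qquad
[\Dbar(\mu\Vert\nu),+\infty]\quad\text{if }\Sigma_0\text{ is singular}.
\]
In particular, the limit is independent of the path if and only if $\Sigma_0\succ0$ or $\ker\Sigma_0\cap\ran\Sigma_1\ne\{0\}$.
\end{corollary}

\begin{proof}
If $\Sigma_0\succ0$, then $R=S_0^{-1}(S_0\Sigma_1S_0)^{1/2}S_0^{-1}$ is continuous near the given parameters. So is \eqref{eq:DA}, as shown in \cite{DA}.

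Let $\Sigma_0$ be singular. By Theorem~\ref{thm:main}, $\Dbar(\mu\Vert\nu)$ is the smallest limit. Consider any open ball about $(m_0,\Sigma_0,m_1,\Sigma_1)$. Its nondegenerate parameters form a convex set, on which the values of $\DW$ form an interval with infimum at most $\Dbar(\mu\Vert\nu)$. For small $\eta>0$ the ball contains $(m_0,\Sigma_0,m_1,\Sigma_1+\eta I)$, where $\Dbar=+\infty$. The interval is therefore unbounded. Thus every finite value above $\Dbar(\mu\Vert\nu)$ is taken in every ball.
\end{proof}

By Corollary~\ref{cor:transport}(1) and \eqref{eq:equal}, the value $\frac14\lVert d\rVert^2$ assigned in \cite{DA} to two singular covariances is the true lower limit exactly when $\Sigma_0=\Sigma_1$ and $\Sigma_0d=0$.

\section{Nonquadratic Potentials}\label{sec:nonquadratic}
In this section $\mu$ and $\nu$ are nondegenerate Gaussian measures on $\Rn$, with optimal map $T(x)=m_1+R(x-m_0)$. A \emph{connecting potential} is a function $f\in C^\infty(\Rn)$ whose gradient has a complete flow $\varphi_t$ with $(\varphi_1)_\#\mu=\nu$. Each such $f$ generates an $e_1$-geodesic $(\varphi_t)_\#\mu$ of smooth positive densities, which is a dual geodesic in the sense of \cite{SDA}. Put
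\[
J(f)=\int_0^1t\,\EE\lVert\nabla f(\varphi_t(X))\rVert^2dt,\qquad \Dall(\mu\Vert\nu)=\inf\{J(f):f\text{ connecting}\}.
\]
Note that $T$ has a fixed point if and only if $d\in\ran(R-I)$.

\begin{theorem}\label{thm:nonquadratic}
With this notation, the following statements hold.
\begin{enumerate}
\item If $d\in\ran(R-I)$, then every connecting potential with $\varphi_1=T$ is quadratic.
\item If $d\notin\ran(R-I)$, then there is a connecting potential with bounded Hessian such that $\varphi_1=T$ and $J(f)<\DW(\mu\Vert\nu)$. Its geodesic differs from the quadratic one. This applies whenever $\Sigma_0=\Sigma_1$ and $d\ne0$.
\item Let $n=1$. Then $\Dall(\mu\Vert\nu)=\DW(\mu\Vert\nu)$ if and only if the variances differ or $\mu=\nu$. For fixed $d\ne0$,
\begin{equation}\label{eq:lownoise}
\Dall\bigl(\mathcal N(0,\sigma^2)\Vert\mathcal N(d,\sigma^2)\bigr)=\frac{(1+o(1))\,d^2}{\log(d^2/\sigma^2)}\qquad(\sigma\downarrow0).
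\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Move the origin to a fixed point, so that $T(x)=Rx$. The flow commutes with $\varphi_1$, hence $\nabla f(Rx)=R\nabla f(x)$ and
\[
\nabla^2f(Rx)=R\,\nabla^2f(x)\,R^{-1}.
\]
The left side is symmetric, so $\nabla^2f(x)$ commutes with $R^2$, and therefore with $R$. It follows that $f(x)=\sum_rf_r(x_r)$, where $x_r$ is the component of $x$ in $\ker(R-rI)$, and that $\nabla^2f_r(rx_r)=\nabla^2f_r(x_r)$. For $r\ne1$, iteration and continuity at $0$ show that $\nabla^2f_r$ is constant. For $r=1$, the time-one map of $\nabla f_1$ is the identity. Since $f_1$ increases strictly along nonconstant trajectories, $\nabla f_1=0$.

(2) Choose a unit vector $u\in\ker(R-I)$ with $\ell=\langle u,d\rangle>0$, and write $x=su+x'$ with $x'\perp u$. The quadratic potential has the form $\ell s+\tilde f(x')$. Let $w$ be smooth, positive and $\ell$-periodic, with $\int_0^\ell w=1$. Replace the term $\ell s$ by $\int_0^sdy/w(y)$. The new potential has bounded Hessian. Its flow carries the first coordinate from $s$ to $y$ in time $\int_s^yw$, so its time-one map is still $T$.

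Substituting $y$ for $t$ shows that the first coordinate contributes
\begin{equation}\label{eq:j}
j(w)=\EE\iint_{s<z<y<s+\ell}\frac{w(z)}{w(y)}\,dz\,dy,\qquad s=\langle u,X\rangle\sim\mathcal N(s_0,\sigma^2),
\end{equation}
to the energy. The contribution of $x'$ is unchanged. Take $w_\eps=(1+\eps\beta)/\ell$ with $\beta(y)=\sin(2\pi(y-s_0)/\ell)$, so that $\eps=0$ gives the quadratic potential. Then
\[
\frac{d}{d\eps}\Big|_{\eps=0}j(w_\eps)=\EE\int_0^\ell(\ell-2\tau)\beta(s+\tau)\,d\tau
=\frac{\ell^2}\pi\,\EE\cos\frac{2\pi(s-s_0)}\ell=\frac{\ell^2}\pi\,e^{-2\pi^2\sigma^2/\ell^2}>0 .
\]
Every sufficiently small $\eps<0$ therefore lowers the energy. If $\varrho$ is the density of $s$, the initial velocity of its law is $-(\varrho/w_\eps)'$. This differs from $-\ell\varrho'$, because $\varrho\cdot(1/w_\eps-\ell)$ tends to zero at infinity without vanishing identically. So the two geodesics differ.

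(3) On the line $\varphi_1$ is increasing, so every connecting potential has $\varphi_1=T$. The first assertion now follows from (1) and (2). The estimate \eqref{eq:lownoise} is proved in Appendix~\ref{app}.
\end{proof}

\section{Conclusion}
The closed formula of Datar and Ay extends to all Gaussian measures on a separable Hilbert space, with $R$ read as the least transport operator and the value $+\infty$ when there is none. The extension involves no choice, since it is the exact lower limit of the nondegenerate formula. It separates measures, controls $W_2$, and is the weighted energy of a curve with a possible initial jump.

The formula belongs to the geometry of quadratic potentials. Over all smooth potentials the least energy can be strictly smaller, and on the line we have determined exactly when this happens. For $n\ge2$ and $d\in\ran(R-I)$, we have not decided whether there are connecting potentials whose time-one map is not optimal.

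\appendix
\section{The Low-Noise Limit over All Potentials}\label{app}
We prove \eqref{eq:lownoise}. By scaling and reflection we may take $d=1$. A connecting potential has $\varphi_1(x)=x+1$, so $f'$ is $1$-periodic and positive, and $w=1/f'$ has integral one over a period. The functional \eqref{eq:j} is unchanged when $w$ is multiplied by a constant. The quantity to be estimated is therefore
\[
j_\sigma=\inf\{j(w):w\text{ smooth, positive and $1$-periodic}\},
\]
with $\ell=1$ and $s\sim\mathcal N(0,\sigma^2)$. Put $\Lambda=\log\sigma^{-2}$.

\medskip
\noindent\textit{Upper bound.}
Let $L=\Lambda-6\log\Lambda$, $a=L\sigma$ and $M=[a,1-a]$, with $\sigma$ so small that $L>0$ and $a<\frac12$. Define a periodic function by $w(y)=e^{L(y-1/2)}$ on $M$ and $w=1$ on $(-a,a)$. Its values lie in $[e^{-L/2},e^{L/2}]$, so mollification and dominated convergence give $j_\sigma\le j(w)$.

If $|s|<a$, the interval $(s,s+1)$ consists of $M$ and a set of length $2a$ on which $w=1$. Pairs $z<y$ in $M$ contribute at most $1/L$. The remaining pairs have area at most $2a$, and on them $w(z)/w(y)\le e^{L/2}$. The event $|s|\ge a$ has probability at most $2e^{-L^2/2}$, and on it the double integral is at most $e^L/2$. Since $\sigma e^{L/2}=\Lambda^{-3}$,
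\[
j_\sigma\le\frac1L+2L\sigma e^{L/2}+e^{L-L^2/2}=\frac{1+o(1)}\Lambda .
\]

\medskip
\noindent\textit{Lower bound.}
Fix $k\ge2$ and let $\sigma<1/(2k)$. Put $M=[k\sigma,1-k\sigma]$ and $B=[-\sigma,\sigma]$. The probabilities $c_0=\mathbb P(\sigma<s<2\sigma)$ and $c_k=\mathbb P(|s|<k\sigma)$ do not depend on $\sigma$. Normalize $w$ by $\int_Mw=1$.

If $-2\sigma<s<-\sigma$, the region of integration in \eqref{eq:j} contains all $(z,y)\in B\times M$. If $\sigma<s<2\sigma$, it contains $M\times(B+1)$. Hence
\[
j(w)\ge c_0\int_Bw\int_M\frac1w,\qquad j(w)\ge c_0\int_B\frac1w .
\]
Since $\int_Bw\int_Bw^{-1}\ge4\sigma^2$, the product of these inequalities gives $\sigma^2\int_Mw^{-1}\le j(w)^2/(4c_0^2)$.

Let $\theta(y)=\int_{k\sigma}^yw$. If $|s|<k\sigma$, the region contains all pairs $z<y$ in $M$, so $\int_M\theta/w\le j(w)/c_k$. By the Cauchy--Schwarz inequality,
\[
(1-2k\sigma)^2\le\int_M\frac{\theta+\sigma^2}w\int_M\frac w{\theta+\sigma^2}
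\le\Bigl(\frac{j(w)}{c_k}+\frac{j(w)^2}{4c_0^2}\Bigr)\log(1+\sigma^{-2}).
\]
Taking the infimum over $w$, we may replace $j(w)$ by $j_\sigma$. The upper bound gives $j_\sigma^2\Lambda\to0$, so $\liminf_{\sigma\downarrow0}j_\sigma\Lambda\ge c_k$. Since $c_k\to1$ as $k\to\infty$, this proves \eqref{eq:lownoise}.\qed

\end{document}
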